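# How Much Noise Can Greedy Subgroup Set Discovery Tolerate?

Claude

*Autonomous unpublished manuscript*

***Abstract*—FSSD greedily selects $k$ subgroups so as to maximize the weighted relative accuracy (WRAcc) of their union. We ask what it finds when a nearly perfect answer exists. Suppose that the data have $m$ numerical attributes, and that some $k$ subgroups cover all positives and at most a fraction $\lambda\le 1/2$ of the negatives. For $\lambda k\ge5$ and $m\ge 2k+1$, we prove that the worst-case approximation ratio is $m^{-1}\exp(-\frac\pi2(1+O(\lambda))\sqrt{\lambda k})$, up to a factor polynomial in $k$. When $m$ is polynomial in $k$, an inverse-polynomial guarantee therefore holds exactly for $\lambda=O(\log^2k/k)$. The same decay affects every weighted covering scheme that maximizes weighted WRAcc for polynomially many rounds. Adding the best $r$ subgroups at each step changes the order of the exponent to $\min(\sqrt{\lambda k},\lambda k/r)$. No complexity assumption is used.**

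***Index Terms*—Subgroup Discovery, Sequential Covering, Approximate Inclusion–Exclusion.**

## I. Introduction

Subgroup discovery looks for short descriptions of regions of a dataset where a target class is unusually frequent. A class often has several causes, so one wants a small set of descriptions that work well together. Belfodil et al. [1] score such a set by the quality of its union. Their algorithm FSSD builds the set greedily and solves each step exactly.

When the positives are exactly a union of $k$ subgroups, one of these already has a $1/k$ share of the optimal WRAcc. This argument fails once the union contains some negatives, since the same negatives may lie in many of its subgroups. We determine how quickly the guarantee deteriorates, and whether the usual refinements of the greedy scheme can restore it. Four lines of work bear on this question.

**(1) Examples against the greedy scheme.** In [1], the approximation ratio is shown to be $0$ on an itemset dataset. For numerical and categorical attributes, the examples there bring it arbitrarily close to $1/k$.

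**(2) Approximate inclusion–exclusion.** Linial and Nisan [12] showed that intersections of up to about $\sqrt k$ sets are necessary and sufficient to estimate a union of $k$ sets within a constant factor. They also bounded the effect of errors in the intersection sizes. Kahn, Linial and Samorodnitsky [9] treated higher accuracy. We follow this approach of testing the data with a function of the number of sets that contain an object.

**(3) Learning noisy disjunctions.** Lower bounds of the form $2^{\Omega(\sqrt k)}$ are known for linear and correlation-based learners [7], [10]. Other learners can beat them, and low noise is known to reduce the degree of the polynomials required [6]. The square root in our exponent is thus to be expected. These results do not identify its leading constant.

**(4) Weight–degree trade-offs.** Tests that read $r$ of the $k$ inputs of a noisy disjunction have a worst-case advantage that is exponentially small in about $k/r$ [3], [4], [8], [14]. Our look-ahead bound has this shape. It concerns unions of $r$ subgroups, which may read every attribute.

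**Contributions.** We work with WRAcc and interval patterns. Suppose that $k$ subgroups cover all positives and at most a fraction $\lambda\le1/2$ of the negatives, where $\lambda k\ge5$.

- We prove a guarantee for FSSD (Theorem 1) and construct a nearly matching dataset for each $m\ge2k+1$ (Theorem 3). The leading constants of the two exponents differ by less than 4% for $\lambda\le0.1$, and both tend to $\pi/2$ as $\lambda\to0$.
- We determine the effect of look-ahead, up to a constant factor in the exponent and a polynomial factor outside it (Theorems 2 and 4).
- We construct one dataset on which every weighted covering scheme with a given number of rounds suffers the same decay (Theorem 5).
- We obtain the leading constant, as $\lambda\to0$, in the exponent of the least coefficient weight of a polynomial approximating OR within a factor $1/\lambda$ (Corollary 2). To our knowledge this constant is new.

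**Outline.** Sec. II fixes notation and Sec. III states the problem. Sec. IV proves the guarantees. Sec. V builds a dataset that Sec. VI uses against the three kinds of algorithm. Sec. VII concludes. Three technical proofs are in the Appendix.

## II. Preliminaries

### A. Datasets and subgroups

A *dataset* is a finite set $\mathcal G$ of objects, split into nonempty classes $\mathcal G^+$ and $\mathcal G^-$, with $m$ numerical attributes. Rows may repeat, so any two finitely supported distributions with rational probabilities are the two classes of some dataset.

A *pattern* restricts each attribute to an interval. Its *extent*, the set of objects that satisfy it, is a *subgroup*. Subgroups are closed under intersection. On a *binary* attribute $a$, both conditions $a=0$ and $a=1$ are available, as for a nominal attribute in [1].

### B. Quality

For $V\subseteq\mathcal G$, let $tpr(V)$ and $fpr(V)$ be the fractions of $\mathcal G^+$ and $\mathcal G^-$ that lie in $V$. The *informedness* of $V$ is
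$$J(V)=tpr(V)-fpr(V).$$
We have $\mathrm{WRAcc}=\alpha(1-\alpha)J$ with $\alpha=|\mathcal G^+|/|\mathcal G|$. The two measures therefore give the same greedy choices and the same approximation ratios.

A set of subgroups is evaluated through its union. We write $\mathrm{OPT}_r$ for the largest informedness of a set of at most $r$ subgroups.

**Lemma 1.** *Every subgroup $s$ has $|J(s)|\le2m\,\mathrm{OPT}_1$. Every union $V$ of at most $r$ subgroups has $|J(V)|\le3mr\,\mathrm{OPT}_r$.*

*Proof.* Only the lower bounds need an argument. Classify the objects outside $s$ by the first interval they miss and the side on which they miss it. This partitions $\mathcal G\setminus s$ into at most $2m$ subgroups. Since $J$ is additive and $J(\mathcal G)=0$, we get $J(s)\ge-2m\,\mathrm{OPT}_1$.

If $U$ is a union of fewer than $r$ subgroups, so is $U\cap s$. Hence
$$J(U\cup s)=J(U)+J(s)-J(U\cap s)\ge J(U)-(2m+1)\mathrm{OPT}_r.$$
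Apply this at most $r$ times. □

## III. Problem Definition

**Definition 1.** A dataset is *$(k,\lambda)$-separable* if some set of at most $k$ subgroups has $tpr=1$ and $fpr\le\lambda$.

**Definition 2.** Let $1\le r\le k$. The *greedy scheme with look-ahead $r$* starts from $\mathcal S=\emptyset$. At each step it adds a set of at most $\min(r,k-|\mathcal S|)$ subgroups that increases $J$ the most. It stops when $|\mathcal S|=k$ or no increase is possible.

FSSD implements the case $r=1$. The output of the scheme always has informedness at least $\mathrm{OPT}_r$.

**Problem Statement.** Determine $Q_r(k,m,\lambda)$, the infimum of the informedness of this output over all $(k,\lambda)$-separable datasets with $m$ attributes and all ways of breaking ties.

On these datasets $1-\lambda\le\mathrm{OPT}_k\le1$. For $\lambda\le1/2$, the quantity $Q_r$ is thus the worst-case approximation ratio up to a factor $2$. Throughout, we write
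$$\Delta=\sqrt{\lambda k}.$$

## IV. Guarantees for the Greedy Scheme

In this section $0<\lambda<1$, and $\mathcal S$ consists of subgroups $s_1,\dots,s_k$, not necessarily distinct. Their union has $tpr=y>0$ and $fpr=x\le\lambda y$. Put $\theta_0=\operatorname{artanh}\sqrt\lambda$.

Let $N(g)$ be the number of indices $i$ with $g\in s_i$. For a function $f$ on $\{0,\dots,k\}$, let $\langle f\rangle$ be the mean of $f(N)$ on $\mathcal G^+$ minus its mean on $\mathcal G^-$. Adding a constant to $f$ does not change $\langle f\rangle$.

### A. Test functions

**Lemma 2.** *Suppose that $f(j)\in[-1,1]$ for $1\le j\le k$ and $f(0)=\cosh2\theta$, where $\theta\ge\theta_0+\beta$ and $\beta>0$. Then $|\langle f\rangle|\ge2\beta^2J(\mathcal S)$.*

*Proof.* The function $f(0)-f$ vanishes at $0$ and lies in $[2\sinh^2\theta,\,2\cosh^2\theta]$ elsewhere. Therefore
$$-\langle f\rangle\ge2y\sinh^2\theta-2x\cosh^2\theta=2(y-x)\Big(\sinh^2\theta-\frac x{y-x}\Big).$$
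Now $x/(y-x)\le\lambda/(1-\lambda)=\sinh^2\theta_0$, and
$$\sinh^2\theta-\sinh^2\theta_0=\sinh(\theta-\theta_0)\sinh(\theta+\theta_0)\ge\beta^2.\qquad□$$

The usual choice of $f$ is a Chebyshev polynomial [12]. Here the degree is irrelevant, because an intersection of any number of subgroups is a subgroup. Only the size of the coefficients matters, and we use a power series instead.

**Lemma 3.** *Let $\theta>0$ and $\beta=\arcsin(1/\sqrt{k+2})$. There is a function $f$ with $f(0)=\cosh2\theta$ and $f(j)\in[-1,1]$ for $1\le j\le k$, such that*
$$f(j)=f(0)+\sum_{t\ge1}f_t\,(j/k)^t,\qquad\sum_{t\ge1}|f_t|\le k\,e^{\pi\theta/(2\beta)}.$$

*Proof.* Let $a=1/(k+1)$, so that $\beta=\arctan\sqrt a$. Define
$$H(z)=\cos\Big(\frac{2\theta}\beta\operatorname{artanh}\sqrt{\frac{z-a}{1-az}}\Big).$$
The fraction maps the open unit disk onto itself, and the expression is even in the square root. So $H$ is analytic in the disk. There $|\operatorname{Im}\operatorname{artanh}|<\pi/4$, which gives $|H|\le e^{\pi\theta/(2\beta)}$. By Cauchy's estimate, each Taylor coefficient $H_t$ obeys the same bound.

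Set $f(j)=H(aj)$. For $j\ge1$ the argument of the cosine is real, and for $j=0$ it is $\pm2i\theta$. Finally, $f_t=H_t(ak)^t$ and $\sum_{t\ge1}(ak)^t=k$. □

### B. The guarantees

**Theorem 1.** *If a set $\mathcal S$ of at most $k$ subgroups has $tpr>0$ and $fpr\le\lambda\cdot tpr$, where $0<\lambda<1$, then*
$$\mathrm{OPT}_1\ge\frac{J(\mathcal S)}{5mk(k+2)}\exp\Big(-\frac\pi2\sqrt{k+2}\,\operatorname{artanh}\sqrt\lambda\Big).$$

*Proof.* For $t\ge1$, the function $(N/k)^t$ is the average of the indicators of the subgroups $s_{i_1}\cap\dots\cap s_{i_t}$ over all sequences of $t$ indices. By Lemma 1, its two class means differ by at most $2m\,\mathrm{OPT}_1$.

Take $f$ and $\beta$ from Lemma 3, with $\theta=\theta_0+\beta$. Lemma 2 gives
$$2\beta^2J(\mathcal S)\le2mk\,e^{\pi/2}e^{\pi\theta_0/(2\beta)}\,\mathrm{OPT}_1.$$
The claim follows from $\beta\ge1/\sqrt{k+2}$ and $e^{\pi/2}<5$. □

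A large look-ahead gives a better bound, which is proved in Appendix A.

**Theorem 2.** *If, in addition, $\lambda\le1/2$ and $1\le r\le k$, then*
$$\mathrm{OPT}_r\ge\frac{J(\mathcal S)}{5mk(k+2)}\,10^{-3-4\lambda k/r}.$$

## V. A Dataset That Hides Its Subgroups

We now build a separable dataset in which every small set of subgroups is almost uninformative. Both classes are mixtures of product distributions, with weights read from a differentiation formula.

### A. A differentiation formula

For $D>0$ and integers $\ell\ge1$, put
$$p_\ell=\tanh^2\frac{\pi\ell}{2D},\qquad c_\ell=\frac{8D^2}{\pi^2\ell^2},\qquad\eta=\frac{8D}{\pi\sinh(\pi D/2)}.$$
The weights $c_\ell$ with odd $\ell$ sum to $D^2$. For a polynomial $F$, define
$$\Lambda(F)=F'(0)+\sum_{\ell\ge1}(-1)^\ell c_\ell\big(F(p_\ell)-F(0)\big).$$

**Lemma 4.** *Let $0<v\le\pi/4$. If $|F(\tanh^2u)|\le M$ on the lines $\operatorname{Im}u=\pm v$, then*
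$$|\Lambda(F)|\le\frac{2DM}{v\sinh(2Dv)}.$$
*In particular, $|\Lambda(F)|\le\eta\max_{|p|\le1}|F(p)|$.*

The proof is in Appendix B.

**N.B.** The formula is a second-order relative of Boas's formula [2], and the substitution $\tanh u$ is standard in sinc approximation [16]. Alternating inverse-square weights also occur in dual polynomials for OR [5], [15]. Bounded analytic functions are used for related moment problems in [13].

### B. Construction

For the construction, and in Theorems 3–5, we assume
$$0<\lambda\le1/2,\qquad\lambda k\ge5.\tag{1}$$
Take $D=\sqrt{\lambda k-1}$. Then $D\ge2$, $\Delta-D\le1/4$ and $\Delta/k<1/4$. These give
$$\eta<\tfrac12,\qquad\eta<8\Delta e^{-\pi\Delta/2},\qquad\eta/k<2e^{-\pi\Delta/2}.\tag{2}$$

**States.** Each object has a state $z\in\{0,1\}^k$. Let $\mu_p$ be the law of $k$ independent bits with mean $p$. Let $\nu$ give mass $1$ to each of the $k$ unit vectors. Define
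$$A=\nu+\sum_{\ell\text{ even}}c_\ell\,\mu_{p_\ell},\qquad B=\eta\,\mu_1+\sum_{\ell\text{ odd}}c_\ell\,\mu_{p_\ell}.$$
Let $Z\ge k$ be the mass of $A$ on nonzero states.

- A positive object has state $z\ne0$ with probability $A(z)/Z$.
- A negative object has state $z\ne0$ with probability $B(z)/Z$, and has state $0$ otherwise.

The nonzero states carry at most $(D^2+\eta)/k<\lambda$ of the negative class.

**Attributes.** Fix an integer $L\ge2$. There are $k$ blocks of $L$ binary attributes. If $z_i=1$, block $i$ is all ones. If $z_i=0$, it has exactly one zero, at a position chosen uniformly and independently.

For a set $V$ of rows, let $F_V(p)$ be the probability of $V$ when the state has law $\mu_p$. This is a polynomial in $p$. Write $\psi(z)=\Pr[V\mid z]-\Pr[V\mid0]$. Then
$$\int\psi\,d\mu_p=F_V(p)-F_V(0),\qquad\int\psi\,d\nu=F_V'(0).$$
Since $\psi(0)=0$, we have $J(V)=Z^{-1}\int\psi\,d(A-B)$. That is,
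$$J(V)=\frac{\Lambda(F_V)-\eta\,\big(F_V(1)-F_V(0)\big)}Z.\tag{3}$$

### C. Properties

Put
$$\varepsilon_r=\begin{cases}2^{r+1}e^{-\pi\Delta/2}&\text{if }r<\Delta,\\5\,e^{-\Delta^2/(5r)}&\text{if }r\ge\Delta.\end{cases}$$

**Proposition 1.** *Assume (1). Let $L\ge2$ and $\delta>6\eta/(kL)$. There is a dataset with $kL$ binary attributes, called the* core, *with the following properties.*

*(a) It is $(k,\lambda)$-separable.*

*(b) If $s$ is the extent of a pattern with at least one condition, then $J(s)<\delta\,(1-fpr(s))$.*

*(c) If $L=2$, every such $s$ has $fpr(s)<3/4$, and $\mathrm{OPT}_r<\varepsilon_r$ for $1\le r\le k$.*

*Proof.* We verify the claims for the two distributions of Sec. V-B. Apart from $tpr=1$, they amount to finitely many strict inequalities. They therefore survive a small perturbation to rational distributions with the same supports, which yields a dataset.

(a) Take the $k$ subgroups "block $i$ is all ones". Their union consists of the objects with nonzero state, so it has $tpr=1$ and $fpr<\lambda$.

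(b) The polynomial $F_s$ is a product of one factor per block. A block with $b$ conditions, all of the form $a=1$, contributes $1-b/L+bp/L$. A block with a condition $a=0$ contributes $(1-p)/L$ or $0$. As $L\ge2$, every factor has modulus at most $1$ on the unit disk.

Suppose first that all conditions have the form $a=1$. Then $F_s$ is a convex combination of powers $p^t$. The numerator in (3) is $0$ for $t=0$. By Lemma 4 it is at most $\eta-\eta=0$ for $t\ge1$. So $J(s)\le0$. Moreover $fpr(s)<1$, because in state $0$ each attribute can vanish. This proves the claim in this case.

Otherwise $|F_s|\le2/L$ on the disk, $F_s(1)=0$ and $F_s(0)\le1/L$. So (3) gives $J(s)\le3\eta/(kL)<\delta/2$. In every state a given attribute vanishes with probability at most $1/L$. Hence $fpr(s)\le1/2$, and the claim follows.

(c) See Appendix C. □

## VI. Limits of Sequential Covering

### A. FSSD

A weak first step does not prevent later steps from succeeding. We therefore add an attribute that makes the first step cover all positives. The example in Appendix B of [1] stops the greedy scheme by the same device.

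For an integer $r\ge1$ and a rational $\sigma\in(0,1)$, the *$(r,\sigma)$-extension* of the core has one more attribute $a_0\in\{1,\dots,2r\}$. In each class, $a_0$ is independent of the core attributes.

- A positive takes each odd value with probability $1/r$.
- A negative takes each odd value with probability $(1-\sigma)/r$ and each even value with probability $\sigma/r$.

The extension is still $(k,\lambda)$-separable.

**Theorem 3.** *Assume (1) and $m\ge2k+1$. There is a $(k,\lambda)$-separable dataset with $m$ attributes, each taking at most two values, on which every run of FSSD returns informedness at most*
$$\frac{84\,\Delta}m\,e^{-\pi\Delta/2}.$$

*Proof.* Let $L=\lfloor(m-1)/k\rfloor\ge2$, so that $m\le k(L+1)\le3kL/2$. Choose a rational $\delta$ with $6\eta<\delta kL\le7\eta$. Take the $(1,\delta)$-extension of the core and pad it with constant attributes.

The subgroup $a_0=1$ has informedness $\delta$. The other subgroups defined by $a_0$ alone have informedness at most $0$. Now consider a pattern with a core condition, and let $s$ be the extent of its core part in the core. By Proposition 1(b), its informedness is at most
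$$\max\{0,\ J(s)+\delta\,fpr(s)\}<\delta.$$
So FSSD first selects $a_0=1$. This covers all positives, and the algorithm stops with informedness $\delta$. The bound follows from (2). □

For example, with $k=1000$, $\lambda=0.1$ and $m=2001$, the optimum is at least $0.9$ and FSSD returns less than $10^{-7}$.

Since $\operatorname{artanh}\sqrt\lambda=(1+O(\lambda))\sqrt\lambda$, Theorems 1 and 3 give our main result.

**Corollary 1.** *Under (1) and for $m\ge2k+1$,*
$$\ln\frac1{m\,Q_1(k,m,\lambda)}=\frac\pi2\,(1+O(\lambda))\sqrt{\lambda k}+O(\log k),$$
*with absolute implied constants.*

### B. Look-ahead

**Theorem 4.** *Under (1), for $1\le r\le k$ and $m\ge2k+1$, we have $Q_r(k,m,\lambda)\le5r\varepsilon_r$.*

*Proof.* We may assume $5r\varepsilon_r<1$. Choose a rational $\sigma\in(4r\varepsilon_r,5r\varepsilon_r]$. Take the $(r,\sigma)$-extension of the core with $L=2$, padded with constant attributes.

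Consider at most $r$ patterns. Let $V_j$ be the union of the core extents of those whose $a_0$-interval contains $j$. In the extension, the informedness of their union is
$$\frac1r\sum_{i=1}^rJ(V_{2i-1})+\frac\sigma r\sum_{i=1}^r\big(fpr(V_{2i-1})-fpr(V_{2i})\big),\tag{4}$$
where $J$ and $fpr$ are computed in the core.

The set $V_{2i-1}\setminus V_{2i}$ is covered by the patterns whose interval contains $2i-1$ but not $2i$. Each interval does this for at most one $i$. So the second sum is at most the sum of the false positive rates of the core extents.

If some pattern has a core condition, Proposition 1(c) bounds (4) by $\varepsilon_r+\sigma(r-1/4)/r<\sigma$. If none does, each $V_j$ is empty or the whole core. Then (4) is at most $\sigma$, with equality exactly when the covered values of $a_0$ are the odd ones.

This equality is attained by $r$ subgroups. The first step therefore covers all positives, and the scheme stops at informedness $\sigma$. □

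Let $m\ge2k+1$ be polynomial in $k$. Under (1), Theorems 1, 2 and 4 show that, up to factors polynomial in $k$,
$$Q_r=\exp\Big(-\Theta\big(\min\{\sqrt{\lambda k},\ \lambda k/r\}\big)\Big).$$
Suppose further that $\lambda k/\log^2k\to\infty$. Then an inverse-polynomial guarantee holds if and only if $r=\Omega(\lambda k/\log k)$. If also $\lambda\to0$, a look-ahead of $r=o(\sqrt{\lambda k})$ leaves even the constant $\pi/2$ unchanged.

### C. Reweighting

Algorithms such as CN2-SD [11] reweight the covered objects and continue, so the extension above does not stop them.

**Definition 3.** A *weighted covering scheme* proceeds in rounds. In each round it gives every object a nonnegative weight. This weight depends only on the object's class and on which previously selected subgroups contain it. Both classes must keep positive total weight. The scheme then selects a subgroup of maximum WRAcc in the weighted dataset.

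The weighting rule may change between rounds and may be chosen with full knowledge of the data. A scheme that starts with uniform weights meets the bound of Theorem 1 in its first round.

**Theorem 5.** *Assume (1) and let $R\ge1$. There is a $(k,\lambda)$-separable dataset with $2k+8R$ binary attributes and the following property. After at most $R$ rounds of any weighted covering scheme, every Boolean combination of the selected subgroups has informedness at most $56R\,e^{-\pi\Delta/2}$.*

*Proof.* Take the core with $L=2$ and a rational $\delta\in(3\eta/k,\,3.5\eta/k]$. By (2), $\delta<1/2$ and $\delta<7e^{-\pi\Delta/2}$.

Add $8R$ binary *decoy* attributes. In each class they are independent of each other and of the core. A decoy equals $1$ with probability $(1+\delta)/2$ on positives and $(1-\delta)/2$ on negatives.

We show by induction that each selected pattern has no core condition and involves at most $8$ previously unused decoys. Suppose that this has held so far. Then the weights depend only on the class and the used decoys. In each weighted class, the core and the unused decoys thus keep their joint law and remain independent of the used decoys.

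The scheme maximizes weighted informedness. Call the maximum $J^*$. Some decoy is still unused, so $J^*\ge\delta$.

Consider a pattern with a core condition. Let $(y',x')$ be the weighted true and false positive rates of its core part, and $(y,x)$ those of its decoy part. If $y=0$, the pattern is not optimal. Otherwise, Proposition 1(b) gives $y'<x'+\delta(1-x')$, so
$$yy'-xx'<x'(y-x)+(1-x')\delta\le J^*.$$
Again the pattern is not optimal.

Next consider a pattern with conditions on $q\ge9$ unused decoys. Let $(y',x')$ now be the rates of these conditions, and $(y,x)$ those of the remaining ones. Then $x'\le(3/4)^q$ and $|y'-x'|\le q\delta(3/4)^{q-1}$. Hence
$$yy'-xx'=x'(y-x)+y(y'-x')\le(3/4)^{q-1}(q+3/4)\,J^*<J^*.$$
This completes the induction.

Any combination of the selected subgroups is thus determined by the decoys. Its informedness is at most the total variation distance between the two class laws of the decoys, which is at most $8R\delta$. □

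### D. Discussion

**Scope.** Theorem 1 uses complements of conditions, so it does not apply to itemsets. This agrees with the zero ratio found in [1]. Theorem 3 shows that the resulting factor $1/m$ is necessary.

Our datasets have many objects, and this is unavoidable. A positive informedness is at least $1/(|\mathcal G^+||\mathcal G^-|)$, so an exponentially small one requires exponentially many objects.

**Approximating OR.** The constant $\pi/2$ also has a meaning outside subgroup discovery. Consider multilinear polynomials $P$ with $P(0)=0$ and $1\le P\le1/\lambda$ on the rest of $\{0,1\}^k$. Let $W(k,\lambda)$ be the least sum of absolute coefficients of such a polynomial.

**Corollary 2.** *For $k\ge2$, $0<\lambda<1$ and $D=\sqrt{\lambda(k-1)}$,*
$$\frac{\pi\sinh(\pi D/2)}{8D}\le W(k,\lambda)\le\frac k{2\lambda}\exp\Big(\frac\pi2\sqrt{k+2}\,\operatorname{artanh}\sqrt\lambda\Big).$$
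*Hence $\ln W\sim\frac\pi2\sqrt{\lambda k}$ when $\lambda\to0$ and $\lambda k/\log^2k\to\infty$.*

*Proof.* For the upper bound, apply Lemma 3 with $\theta=\operatorname{artanh}\sqrt\lambda$. Let $|z|$ be the number of ones in $z$, and take
$$P(z)=\frac{f(0)-f(|z|)}{2\sinh^2\theta}.$$
For $z\ne0$ this lies in $[1,\coth^2\theta]=[1,1/\lambda]$. On the cube, $(|z|/k)^t$ is a convex combination of multilinear monomials. The bound now follows from $\sinh^2\theta\ge\lambda$.

For the lower bound, take an optimal $P$ and let $F(p)=P(p,\dots,p)$. Then $|F|\le W$ on the unit disk, $F(0)=0$ and $F'(0)\ge k$. For $p\in[0,1]$ we have $F(p)=\int P\,d\mu_p\in[0,1/\lambda]$. So $\Lambda(F)\ge k-D^2/\lambda=1$, and Lemma 4 gives $\eta W\ge1$. □

## VII. Conclusion

For WRAcc on sufficiently many numerical attributes, we determined how the guarantee of FSSD decays with the noise in the best subgroup set. The leading constant of the exponent is exact in the low-noise limit. Polynomially many rounds of weighted covering cannot improve this constant, and neither can a look-ahead of $o(\sqrt{\lambda k})$.

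Our lower bounds concern these families of algorithms and are not hardness results for arbitrary algorithms. We leave open the exact constant for fixed $\lambda$, and the constant in front of $\lambda k/r$ for large look-ahead.

## References

[1] A. Belfodil, A. Belfodil, A. Bendimerad, P. Lamarre, C. Robardet, M. Kaytoue, and M. Plantevit. FSSD - A fast and efficient algorithm for subgroup set discovery. In *DSAA*, 2019.

[2] R. P. Boas. The derivative of a trigonometric integral. *J. London Math. Soc.*, 12, 1937.

[3] A. Bogdanov, N. S. Mande, J. Thaler, and C. Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326, 2019.

[4] A. Bogdanov and C. Williamson. Approximate bounded indistinguishability. In *ICALP*, 2017.

[5] M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Inf. Comput.*, 243, 2015.

[6] I. Diakonikolas, D. M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

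[7] A. Gollakota, S. Karmalkar, and A. Klivans. The polynomial method is universal for distribution-free correlational SQ learning. Preprint, 2020.

[8] X. Huang and E. Viola. Approximate degree, weight, and indistinguishability. *ACM Trans. Comput. Theory*, 14, 2022.

[9] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16, 1996.

[10] A. Klivans and A. Sherstov. Lower bounds for agnostic learning via approximate rank. *Comput. Complexity*, 19, 2010.

[11] N. Lavrač, B. Kavšek, P. Flach, and L. Todorovski. Subgroup discovery with CN2-SD. *JMLR*, 5:153–188, 2004.

[12] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10:349–365, 1990.

[13] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

[14] R. Servedio, L.-Y. Tan, and J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In *COLT*, 2012.

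[15] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[16] F. Stenger. *Numerical Methods Based on Sinc and Analytic Functions*. Springer, 1993.

## Appendix

### A. Proof of Theorem 2

We apply a Chebyshev polynomial to small unions, in the manner of the weight–degree trade-offs in [14].

Let $n=\lceil4\Delta^2/r\rceil+2$, so that $n\le3+4\lambda k/r$. Let $\gamma=\operatorname{arsinh}1=\operatorname{artanh}(1/\sqrt2)=0.881\ldots$ By convexity, $\theta_0\le\gamma\sqrt{2\lambda}$.

**Case $n>r$.** Here $(n-1)^2\ge r(n-2)\ge4\Delta^2$, so $n\ge2\Delta+1$. Then
$$\tfrac\pi2\sqrt{k+2}\,\theta_0\le2(\Delta+1)\le n\ln10,$$
and Theorem 1 gives the claim.

**Case $n\le r$.** Put $b=\lfloor r/n\rfloor\ge r/(2n)$ and $\beta=\operatorname{arsinh}\sqrt{b/k}$. By concavity, $\beta\ge\gamma\sqrt{b/k}$. We also have
$$(n-1)^2b\ge(n-2)r/2\ge2\Delta^2.$$
Hence $(n-1)\beta\ge\gamma\sqrt{2\lambda}\ge\theta_0$.

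Let $T_n$ be the Chebyshev polynomial of degree $n$, and define
$$f(j)=T_n(2\kappa Y-1),\qquad Y=(1-j/k)^b,\qquad\kappa=1+b/k\le2.$$
For $j\ge1$ we have $0\le\kappa Y\le\kappa e^{-b/k}\le1$, so $|f(j)|\le1$. Also $f(0)=T_n(\cosh2\beta)=\cosh2n\beta$. Lemma 2 gives
$$|\langle f\rangle|\ge2\beta^2J(\mathcal S)\ge J(\mathcal S)/k.$$

As a polynomial in $Y$, the function $f$ has only positive roots, so its coefficients alternate in sign. Their absolute values therefore sum to $T_n(2\kappa+1)\le T_n(5)\le10^n$.

For $i\le n$, draw $bi\le r$ of the subgroups $s_1,\dots,s_k$ uniformly and independently. The probability that $g$ lies in their union is the value of $1-Y^i$ at $j=N(g)$. By Lemma 1, $|\langle Y^i\rangle|\le3mr\,\mathrm{OPT}_r$.

Thus $J(\mathcal S)/k\le3mr\,10^n\,\mathrm{OPT}_r$. The claim follows because $r\le k$. □

### B. Proof of Lemma 4

On the strip $|\operatorname{Im}u|\le\pi/4$, the function $\tanh u$ is analytic and has modulus at most $1$. Let $h=\pi/(2D)$ and
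$$\Phi(u)=\frac{2D\,F(\tanh^2u)}{u^2\sin2Du}.$$
For $\ell\ge1$, the residues of $\Phi$ at $\ell h$ and $-\ell h$ add up to $(-1)^\ell c_\ell F(p_\ell)$. Near $0$,
$$\Phi(u)=u^{-3}\big(F(0)+F'(0)u^2+O(u^4)\big)\big(1+\tfrac23D^2u^2+O(u^4)\big).$$
So the residue at $0$ is $F'(0)+\frac23D^2F(0)$. Since $\sum_{\ell\ge1}(-1)^\ell c_\ell=-\frac23D^2$, the residues in the strip sum to $\Lambda(F)$.

Integrate $\Phi$ around the rectangle $|\operatorname{Re}u|\le(n+\frac12)h$, $|\operatorname{Im}u|\le v$, and let the integer $n$ tend to infinity. On the vertical sides $|\sin2Du|\ge1$, so they contribute $O(n^{-2})$. On the horizontal sides $|\sin2Du|\ge\sinh2Dv$. Therefore
$$|\Lambda(F)|\le\frac2{2\pi}\cdot\frac{2DM}{\sinh2Dv}\int_{-\infty}^\infty\frac{dt}{t^2+v^2}=\frac{2DM}{v\sinh2Dv}.$$
The second statement is the case $v=\pi/4$. □

### C. Proof of Proposition 1(c)

Let $L=2$. More than half of the negatives have state $0$, and in that state each attribute is a fair bit. Any condition thus excludes more than a quarter of the negatives, which gives $fpr(s)<3/4$.

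Let $V$ be the union of the extents of at most $r$ patterns. By (3),
$$J(V)\le\big(|\Lambda(F_V)|+\eta\big)/k.\tag{5}$$

**Case $r<\Delta$.** By inclusion–exclusion, $F_V$ is a signed sum of at most $2^r-1$ polynomials $F_s$ of single patterns. Each has modulus at most $1$ on the unit disk. Lemma 4 and (2) give $J(V)\le2^r\eta/k<\varepsilon_r$.

**Case $r\ge\Delta$.** Let $v=D/(5r)\le1/5$, and put
$$K=\frac1{2\cos2v-1},\qquad\text{so that}\qquad1\le K\le\frac1{1-4v^2}\le e^{5v^2}.$$
Fix $u$ with $|\operatorname{Im}u|=v$. Let $p=\tanh^2u$ and $q=(1-p)/2$. We have $|\cosh u|^2-|\sinh u|^2=\cos2v$ and $1-p=1/\cosh^2u$. Hence
$$1-|p|=|1-p|\cos2v=|q|\,(1+1/K).\tag{6}$$

We claim that a union $U$ of at most $j$ pattern extents has $|F_U(p)|\le K^j$. We use induction on the number of blocks. If there is no pattern, or some pattern has no condition, then $F_U$ is $0$ or $1$.

Otherwise, choose a block on which some pattern has a condition. Conditioning on the three possible values of this block gives the polynomial identity
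$$F_U=pF_{11}+qF_{01}+qF_{10}.$$
Each polynomial on the right belongs to a union of at most $j$ pattern extents on the other blocks. The chosen condition fails on $01$ or on $10$, so one of the last two unions needs at most $j-1$ patterns. By induction and (6),
$$|F_U(p)|\le K^j\big(|p|+|q|+|q|/K\big)=K^j.$$
This proves the claim.

Put $w=Dv=5v^2r=D^2/(5r)$. By the claim, Lemma 4 applies to $F_V$ with $M=e^w$. Since $2D^2\le k$,
$$\frac{|\Lambda(F_V)|}k\le\frac{2D^2}k\cdot\frac{e^w}{w\sinh2w}\le\frac{e^w}{w\sinh2w}.$$
If $w\ge1$, this is at most $2.04\,e^{-w}$. Also $\eta/k<2e^{-w}$ by (2), because $w\le\Delta/5$. So (5) gives $J(V)<4.04\,e^{-w}$. If $w<1$, the same inequality holds because $J(V)\le1$. Finally,
$$4.04\,e^{-w}\le4.04\,e^{1/5}\,e^{-\Delta^2/(5r)}<\varepsilon_r.\qquad□$$
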